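# Query Answering over Safe Quad-Systems with Forall-Existential Bridge Rules: Exact Complexity, Expressive Power, and a Larger Decidable Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quad-system consists of contextualized RDF triples and forall-existential bridge rules. Joseph, Kuper, Mossakowski and Serafini introduced *safe* quad-systems and stated that query entailment over them is PTIME-complete in data complexity and 2EXPTIME-complete in combined complexity. We show that both upper bounds fail. Under the simple local semantics, the problem is 2EXPTIME-complete in data complexity and 3EXPTIME-complete in combined complexity. We also settle its complexity for every bound $w\ge1$ on the frontiers of existential rules. For each $w\geq 3$, we strengthen completeness to an exact characterization: on unordered inputs made of $n$ URIs, the rule sets that are safe on every input express precisely the homomorphism-closed properties decidable in time $2^{2^{O(n^{w-2})}}$. We define a strictly larger decidable class with a finite chase, the *rsafe* quad-systems. In the same setting it expresses precisely the homomorphism-closed primitive recursive properties, and hence strictly more than the saturating rule sets of Hanisch and Krötzsch. Finally, we give a safe rule set and a family of inputs, on which the query merely compares two numbers, such that every rule set with the same answers needs a chase of size $2^{\Omega(\sqrt n)}$.

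**Keywords:** Contextualized query answering, Quads, Forall-existential rules, Chase termination, Expressive power, Semantic Web

## 1 Introduction

A statement published on the Semantic Web usually holds only relative to a source, a time or a point of view. A *quad* $c\colon(s,p,o)$ records this by attaching a context $c$ to an RDF triple. *Bridge rules* carry knowledge between contexts. When they may create new values, forward chaining need not stop, and query answering is undecidable. It is therefore important to know which classes of rules keep forward chaining finite, what they cost, and what they can express.

Joseph et al. [1] proposed three such classes, CSAFE ⊂ MSAFE ⊂ SAFE. They relate the middle class to model-faithful acyclicity (MFA) [9], and present the largest as a proper extension of it. Their main complexity result [1, Theorem 4] assigns to all three PTIME-complete data complexity and 2EXPTIME-complete combined complexity.

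Later work showed that the terminating restricted chase is far more powerful than MFA. It expresses every decidable homomorphism-closed query, although no decidable class of terminating rule sets does so [5]. The most expressive decidable criterion known to us is that of *saturating* rule sets [14]. Their data complexity reaches $k$-EXPTIME for every $k$, and is elementary for each fixed rule set.

In this work we correct the theorem of Joseph et al., sharpen it to a characterization of expressive power, and extend it beyond the saturating sets. The *width* of a rule set is the largest frontier of a rule with existential variables. Hardness and expressibility are proved for the simple local semantics, which has no local inference rules. Our contributions are the following.

1. Query entailment over safe quad-systems is 2EXPTIME-complete in data complexity and 3EXPTIME-complete in combined complexity. We give tight bounds for every width, including for the recognition of safety (Theorem 1). The bounds of [1] for MSAFE and CSAFE are unaffected.
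2. The class RSAFE contains SAFE, has a finite chase, and has decidable recognition and entailment (Theorem 2).
3. On unordered inputs made of URIs that the rules do not mention, rule sets that are safe on every input capture homomorphism-closed 2EXPTIME. We give the exact time class for each width $w\ge3$. Rule sets that are rsafe on every input capture the homomorphism-closed primitive recursive properties (Theorem 3).
4. The large chase of safe rules cannot always be removed by rewriting, even on inputs where the answer is easy to compute. No rule set with a polynomial chase can compare the size of a clique with the length of a path (Theorem 4). This needs no complexity-theoretic assumption.

Section 2 recalls quad-systems and their chase. Section 3 settles the complexity of safety, and Section 4 introduces rsafety. Section 5 determines the expressive power of both, and Section 6 compares them with other terminating classes. Related work is discussed in Section 7, and Section 8 concludes.

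## 2 Contextualized Quad-Systems

*Constants* are URIs, literals and blank nodes. We write a quad as $c(s,p,o)$, and pad atoms with fewer arguments by a reserved URI. A *quad-graph* is a set of quads. A *bridge rule* (BR) has the form

$$body(\vec x,\vec z)\rightarrow\exists\vec y\ head(\vec x,\vec y),$$

where body and head are conjunctions of quad patterns without blank nodes. Its *frontier* $\vec x$ consists of the variables shared by body and head. A BR is *generating* if $\vec y$ is nonempty, and *range restricted* (RR) otherwise. The *width* of a set of BRs is the largest frontier size of a generating BR in it.

A *quad-system* is a pair $\langle Q,R\rangle$ of a finite quad-graph and a finite set of BRs. The symbol size of $R$ is $\|R\|$. A *CCQ* is a boolean conjunctive query over quad patterns.

**Semantics.** As in [1], the local inference rules of the contexts are regarded as RR members of $R$. Our upper bounds allow any such rules, and our constructions assume that there are none. A *model* of $\langle Q,R\rangle$ is a quad-graph that contains $Q$ and satisfies every BR. It is *universal* if it has a homomorphism, fixing URIs and literals, into every model.

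### 2.1 Runs and the dChase

A *run* starts from $Q$. Each step takes a match of the body of a BR whose head is not yet satisfied, and adds the head with fresh *Skolem nodes* for $\vec y$. A run is *fair* if every match is eventually satisfied. The *dChase* of [1] is a particular breadth-first fair run. The result of a fair run is a universal model, and a CCQ is entailed iff it maps into this result [13], [1, Theorem 1].

The BR that creates a Skolem node is its *origin rule*. The value of the frontier is its *origin vector*, and the entries of this vector are its *children*. The *descendant* relation is the transitive closure of the child relation. A *chain* is a sequence of Skolem nodes, each a descendant of the preceding one.

Applying a BR satisfies its head for that value of the frontier. This gives the following.

**Property 1** ([1, Lemma 2]). *In any run, a Skolem node is determined by its existential variable and its origin vector.*

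Write $\vec v\cong\vec v\,'$ if a bijective renaming of blank nodes turns $\vec v$ into $\vec v\,'$. URIs are not renamed.

**Definition 1** ([1]). A run is *safe* if no chain contains two nodes with the same origin rule and $\cong$-equivalent origin vectors. It is *msafe* if no chain contains two nodes with the same origin rule. A quad-system is safe (msafe) if its dChase is.

Data complexity is complete for a class if the problem lies in that class for every fixed $R$ and CCQ, and is hard for some.

## 3 Safe Quad-Systems: Exact Complexity

The size of a safe run depends on how long a chain can be and on how often it can branch. We bound the two separately.

**Lemma 1.** *Let $\langle Q,R\rangle$ have $n$ constants and width at most $w$, where $w\ge1$. Put $m=\|R\|$ and*

$$h=1+mw(n+w)^{w-1},\qquad b=\begin{cases}0&w=1,\\ mw^2(n+w)^{w-2}&w\ge2.\end{cases}$$

*Then a safe run has at most $(n+m+1)^{(w+1)hw^b}$ constants.*

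*Proof.* Name the blank entries of an origin vector $1,2,\dots$ in order of first occurrence. Call the result, together with the origin rule, the *type* of the node. By safety, the types along a chain are distinct.

At most $h-1$ types have a blank entry: choose the rule, the first blank position and the other entries. At most $b$ types have two or more blank positions: choose the rule, the first two blank positions, one of two names for the second, and the other entries.

By Property 1, a Skolem node is determined by its unraveling into a term, with existential variables as function symbols and input constants as leaves. On a branch of this term, every Skolem node but the last has a blank child. So a branch has at most $h$ Skolem nodes, and at most $b$ of them have several Skolem arguments.

The Skolem occurrences therefore form a tree with at most $w^b$ leaves and $hw^b$ nodes. The term has at most $(w+1)hw^b$ symbols, taken from an alphabet of size at most $n+m$. ∎

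**Theorem 1.** *Under the simple local semantics, the data and combined complexity of CCQ entailment over safe quad-systems are, respectively:*

1. *PTIME-complete and EXPTIME-complete, for width at most 1;*
2. *EXPTIME-complete and 2EXPTIME-complete, for width at most 2;*
3. *both 2EXPTIME-complete, for width at most $w$, for each fixed $w\ge3$;*
4. *2EXPTIME-complete and 3EXPTIME-complete, for unbounded width.*

*In each case, recognizing safety is complete for the class given for combined complexity. The lower bounds for entailment hold for quad-systems all of whose runs are safe.*

*Proof.* (Membership) Let $N$ be the bound of Lemma 1.

- For $w=1$, it is $(n+m+1)^{2m+2}$.
- For $w=2$, it is $2^{2^{O(m)}n\log(n+1)}$.
- For $w\geq3$, it is $2^{2^{O(n^{w-2})}}$ if $R$ is fixed, doubly exponential if $w$ is fixed, and triply exponential in general.

A safe dChase has at most $N^4$ quads. Each step takes time $N^{O(m)}$, and a CCQ $q$ is evaluated in time $N^{O(\|q\|)}$. To recognize safety, run the dChase until it stops or first violates Definition 1. Lemma 1 applies up to that point.

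(Hardness) PTIME-hardness holds already for RR quad-systems [1, Section 5]. The other lower bounds are proved next. ∎

### 3.1 Hardness of CCQ Entailment

For each deterministic Turing machine there is a fixed set of RR BRs with the following behaviour. Given an ordered set of $N$ elements and an input word stored along a path of URIs, it simulates $N-1$ steps of the machine. This is the standard encoding by binary predicates over pairs (time, cell); see [10] or [1, Section 4.1]. So it suffices to generate long orders safely.

Take URIs $\ell_0,\dots,\ell_L$ with quads $Next(\ell_i,\ell_{i+1})$, and mark $\ell_L$. Add the quads

$$Lev(0,\ell_0),\quad Lev(1,\ell_0),\quad Min(0),\quad Suc(0,1),\quad Max(1).$$

The *layer* $X_i$ is the set of all $x$ with $Lev(x,\ell_i)$. Each construction below creates exactly one $z\in X_{i+1}$ with $P(x,y,z)$ for each $(x,y)\in X_i\times Y_i$, where $Y_i$ is an ordered set. By induction on $i$, the following BRs then order every layer lexicographically:

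$$
\begin{aligned}
P(x,y,z),Min(x),Min(y)&\to Min(z)\\
P(x,y,z),Max(x),Max(y)&\to Max(z)\\
P(x,y,z),P(x,y',z'),Suc(y,y')&\to Suc(z,z')\\
P(x,y,z),P(x',y',z'),Suc(x,x'),Max(y),Min(y')&\to Suc(z,z').
\end{aligned}\tag{O}
$$

**(a) Width 1, combined complexity.** For $i<L$ and $e\in\{0,1\}$, take

$$Lev(x,\ell_i)\to\exists z\ P(x,e,z),Lev(z,\ell_{i+1}).$$

Then $|X_L|=2^{L+1}$. Layers strictly decrease along a chain, so every run is msafe.

**(b) Width 2, combined complexity.** For $i<L$ take, as in [1, 6],

$$Lev(x,\ell_i),Lev(y,\ell_i)\to\exists z\ P(x,y,z),Lev(z,\ell_{i+1}).$$

Then $|X_L|=2^{2^L}$, and every run is msafe.

**(c) Width 2, data complexity.** For each $i<L$ take new URIs $0_i,1_i$, ordered like $0,1$, with quads $Dig(\ell_i,0_i)$ and $Dig(\ell_i,1_i)$. Use the fixed BRs

$$Lev(x,l),Dig(l,y)\to\exists z\,P(x,y,z),\qquad P(x,y,z),Dig(l,y),Next(l,l')\to Lev(z,l').$$

Then $|X_L|=2^{L+1}$. The second entry of an origin vector is a URI that identifies the layer. Hence every run is safe.

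**(d) Width 3, data complexity.** Use the single generating BR

$$Lev(x,l),Lev(y,l),Next(l,l')\to\exists z\ P(x,y,z),Lev(z,l').$$

Then $|X_L|=2^{2^L}$. A Skolem node in $X_i$ has origin vector $(x,y,\ell_i)$. Along a chain the URIs $\ell_i$ are distinct, so every run is safe.

**(e) Unbounded width, combined complexity.** Run a copy of (a) and (O) in fresh contexts. Its last layer consists of $2^{L+1}$ ordered nodes, one for each bit string of length $L+1$. RR BRs that follow the copy of $P$ define $Bit_j(l,e)$ for $0\le j\le L$, stating that bit $j$ of $l$ is the URI $e$.

Now use these nodes as the layer names in (d). Thus $Next$ is their successor relation, and $0,1$ are put into the first layer. For all $j$, add $Bit_j(l',e_j)$ to the body of the BR in (d), and $Tag(z,e_j)$ to its head.

The origin vector now contains the bits of the layer name, as URIs. A chain consists of nodes of this BR in distinct layers, followed by nodes of the copy of (a) in distinct layers. So every run is safe. The last layer has $2^{2^{2^{L+1}-1}}$ elements.

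Taking $L$ polynomial in the length of the input word gives all the lower bounds for entailment. For recognition, add

$$Accept\to Run(0),\qquad Run(x)\to\exists y\ E(x,y),Run(y).$$

If the machine rejects, these BRs never apply. If it accepts, the second and third nodes they create violate safety. Deterministic time classes are closed under complement, so this completes the proof of Theorem 1.

By the time hierarchy theorem, (d) and (e) refute the two upper bounds stated for SAFE in [1, Theorem 4]. The gap lies in the proof of [1, Lemma 3], which asserts that descendance trees have depth polynomial in $\|R\|$. In (d) the depth grows with the data, and in (e) it is exponential in $L$.

## 4 Rsafe Quad-Systems: A Larger Decidable FEC

A *finite extension class* (FEC) is a class of quad-systems whose dChases are finite. Safety lets a BR recur along a chain as long as the URIs or the pattern of blank nodes in its origin vector change. We now let certain Skolem nodes play the role of URIs.

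**Definition 2 (rsafe quad-systems).** A *ranking* $\rho$ assigns a positive integer to every generating BR. Constants of the quad-system have rank 0, and a Skolem node has the rank of its origin rule.

Write $\vec v\cong_i\vec v\,'$ if $\vec v\,'$ arises from $\vec v$ by injectively renaming the entries of rank at least $i$ to nodes of rank at least $i$, and keeping all other entries.

A run is *$\rho$-safe* if no chain contains two nodes with the same origin rule $r$ and $\cong_{\rho(r)}$-equivalent origin vectors. A quad-system is *rsafe* if its dChase is $\rho$-safe for some $\rho$.

No stratification is required, so a node may have children of higher rank than its own. Only the relative order of ranks matters, and we take them from $\{1,\dots,k\}$ with $k=|R|$.

**Lemma 2.** *For every $R$ there is a primitive recursive function $G$ such that, for every $\rho$ and $Q$, a $\rho$-safe run of $\langle Q,R\rangle$ has at most $G(n)$ constants. Here $n$ is the number of constants of $\langle Q,R\rangle$.*

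*Proof.* Let $m=\|R\|$, and let $w$ be the width. For a finite nonempty set $X$ of constants of the run, let $cl_i(X)$ be the least superset of $X$ that contains every Skolem node of rank at least $i$ whose children it contains. We construct monotone primitive recursive functions $G_i$ with $|cl_i(X)|\le G_i(|X|)$, by downward induction from $G_{k+1}(s)=s$.

Put $X_0=cl_{i+1}(X)$ and $X_{j+1}=cl_{i+1}(X_j\cup Z_j)$, where $Z_j$ is the set of rank-$i$ nodes with all children in $X_j$. Then $cl_i(X)=\bigcup_jX_j$. By Property 1, $|Z_j|\le m|X_j|^w$.

Let $j\ge1$ and $u\in X_j\setminus X_{j-1}$. Since $X_{j-1}$ is closed under $cl_{i+1}$, some $z\in Z_{j-1}\setminus X_{j-1}$ is $u$ or a descendant of $u$. If $j\ge2$, then $z$ has a child in $X_{j-1}\setminus X_{j-2}$, for otherwise $z\in Z_{j-2}\subseteq X_{j-1}$. Repeating this argument gives a chain of $j$ nodes of rank $i$, with all their children in $cl_i(X)$.

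Every element of $cl_i(X)$ of rank below $i$ lies in $X$. So these nodes fall into at most $h(|X|)=m(|X|+w)^w$ classes under origin rule and $\cong_i$. By $\rho$-safety, $j\le h(|X|)$. With $p(s)=s+ms^w$ we may therefore take

$$G_i(s)=(G_{i+1}\circ p)^{(h(s))}\big(G_{i+1}(s)\big),$$

where the exponent denotes iteration. This function is primitive recursive. All constants of the run lie in $cl_1$ of the set of input constants, so $G=G_1$ works. ∎

**Theorem 2.** *RSAFE is a FEC that contains SAFE. Recognition of RSAFE and CCQ entailment over it are decidable. For a fixed set of BRs and a fixed CCQ, both take primitive recursive time.*

*Proof.* The relation $\cong_1$ implies $\cong$, so a safe run is $\rho$-safe for the constant ranking 1. For each of the finitely many rankings, run the dChase until it stops or violates $\rho$-safety. By Lemma 2, one of the two happens within $G(n)^4+1$ steps. If some ranking survives, evaluate the CCQ on the finite result. ∎

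The containment is strict, by Corollary 1 below.

## 5 Expressive Power of Safe and Rsafe Quad-Systems

Fix a finite set $\sigma$ of input contexts, and an infinite set of *data URIs* that occur neither as contexts nor in BRs or CCQs. An *input* is a finite quad-graph with contexts from $\sigma$ whose triples consist of data URIs. No order on the data is given.

A *property* $\mathcal P$ is a set of inputs. It is *homomorphism-closed* if $Q\in\mathcal P$ and $f(Q)\subseteq Q'$ imply $Q'\in\mathcal P$, for every input $Q'$ and every map $f$ on data URIs. A set $R$ *expresses* $\mathcal P$ if there is a CCQ $q$ such that $\langle Q,R\rangle\models q$ iff $Q\in\mathcal P$, for all inputs $Q$. We measure time in the number $n$ of data URIs in $Q$, taken to be $0,\dots,n-1$.

**Theorem 3.** *Under the simple local semantics, the following hold for every property $\mathcal P$.*

1. *Let $w\ge3$. Then $\mathcal P$ is expressed by a set of BRs of width at most $w$ that is safe on every input iff $\mathcal P$ is homomorphism-closed and decidable in time $2^{2^{O(n^{w-2})}}$. Without a bound on the width, one obtains exactly the homomorphism-closed properties in 2EXPTIME.*
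2. *$\mathcal P$ is expressed by a set of BRs that is rsafe on every input iff $\mathcal P$ is homomorphism-closed and primitive recursive.*

*The BRs can be chosen so that every run on every input is safe, respectively $\rho$-safe for one fixed $\rho$, and hence finite.*

Entailment is preserved by homomorphisms that fix the URIs of $R$ and $q$. Together with Lemmas 1 and 2, this gives the "only if" directions.

For the converse, fix a homomorphism-closed $\mathcal P$ within the time bound. We may assume $\emptyset\notin\mathcal P$, since otherwise $\mathcal P$ contains every input. The construction has three parts: a large but safe supply of nodes, a Datalog program that decides $\mathcal P$ with the help of inequality, and the elimination of inequality.

### 5.1 A Safe Supply of Nodes

The supply has parameters $K,d\ge1$. Below, $\kappa$ ranges over $1,\dots,K$, and $\vec u$ has length $d$. The expression $T_\kappa(z,\vec u)$ abbreviates $T_{\kappa,1}(z,u_1),\dots,T_{\kappa,d}(z,u_d)$. Any other atom with argument $\vec u$ abbreviates the conjunction over the entries of $\vec u$.

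RR BRs collect the data URIs of the input in $Dom$, and put these and two URIs $0,1$ into $Leaf$. They put into $Node$ every leaf and every $z$ with some $T_\kappa(z,\vec u)$. There are two variants.

- The *flat* supply, used for part 1, has $d=w-2$ and the BRs $Dom(x)\to Dom_\kappa(x)$.
- The *ranked* supply, used for part 2, has $d=1$ and the BRs $Dom(x)\to Dom_1(x)$ and $T_\kappa(z,u)\to Dom_{\kappa+1}(z)$ for $\kappa<K$.

Both contain the following BRs.

$$
\begin{aligned}
&(S1)&&Dom_\kappa(\vec u)\to\exists s\ Stop(s),T_\kappa(s,\vec u)\\
&(S2)&&Clear(x,y,x),Clear(x,y,y),Dom_\kappa(\vec u)\to\exists z\ P(x,y,z),T_\kappa(z,\vec u)\\
&(S3)&&Node(x)\to Sub(x,x)\\
&(S4)&&Sub(x,z),P(x',y',z),T_\kappa(z,\vec u)\to Sub(x,x'),Sub(x,y'),Sub(x,\vec u)\\
&(S5)&&Sub(x,z),T_\kappa(z,\vec u),Stop(s),T_\kappa(s,\vec u),Node(y)\to P(x,y,s),P(y,x,s)\\
&(S6)&&Node(x),Node(y),Leaf(z)\to Clear(x,y,z)\\
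&(S7)&&P(x',y',z),T_\kappa(z,\vec u),Clear(x,y,x'),Clear(x,y,y'),Clear(x,y,\vec u),\\
&&&\qquad P(x,y,s),T_\kappa(s,\vec u)\to Clear(x,y,z)
\end{aligned}
$$

Nodes created by (S1) are *stop nodes*, and those created by (S2) are *pair nodes*. The *label* of such a node is $(\kappa,\vec u)$, and $\kappa$ is the *index* of the label. A label *occurs in* $x$ if it belongs to a pair node that is $x$ or a descendant of $x$. Leaves are *proper*, and so are pair nodes all of whose children are proper.

Intuitively, (S5) uses a stop node to satisfy the head of (S2) for every label that has already been used. The predicate $Clear$ delays (S2) until this has been done.

**Lemma 3.**

1. *In every run on an input, no chain contains two pair nodes, or two stop nodes, with the same label.*
2. *In the result of a fair run, let $x,y,\vec u$ be proper, let $Dom_\kappa(\vec u)$ hold, and let $(\kappa,\vec u)$ occur in neither $x$ nor $y$. Then exactly one $z$ satisfies $P(x,y,z)$ and $T_\kappa(z,\vec u)$. It is a proper pair node with origin vector $(x,y,\vec u)$, which we denote by $\langle x,y\rangle_{\kappa,\vec u}$.*

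*Proof.* The $T$-atoms with first argument $z$ are created together with $z$ and state its label. A pair node $z$ has just one atom $P(\cdot,\cdot,z)$, since (S5) adds such atoms only for stop nodes.

(1) Each label has at most one stop node, by Property 1. For pair nodes we use the following invariant:

> If $Clear(x,y,z)$ is present and $(\kappa,\vec u)$ occurs in $z$, then $P(x,y,s)$ and $T_\kappa(s,\vec u)$ are present for some $s$.

Rule (S6) preserves it, since no label occurs in a leaf. In (S7), the $Clear$-atoms of the body cover all children of $z$, and the last two atoms cover the label of $z$ itself.

So (S2) is applied to $(x,y,\vec u)$ only if $(\kappa,\vec u)$ occurs in neither $x$ nor $y$. Nor can this label occur in some $u_i$, for then $u_i$ would be its own descendant.

(2) For proper $x$, the atom $Sub(x,z)$ holds iff $z$ is $x$ or a descendant of $x$. Hence, for a stop node $s$, the atom $P(x,y,s)$ holds iff the label of $s$ occurs in $x$ or $y$.

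By induction from the leaves, (S6) and (S7) give $Clear(x,y,z)$ whenever $z$ is $x$, $y$ or a descendant of either. So the head of (S2) is satisfied by some $z$. It is not a stop node, and is therefore the pair node with origin vector $(x,y,\vec u)$. ∎

### 5.2 Deciding the Property with Inequality

**Lemma 4.** *For sufficiently large $K$ there is a Datalog program $\Pi$, with predicates of arbitrary arity, that behaves as follows. Evaluate it over the supply produced by a fair run, an input $Q^*$ over $Dom$, and an irreflexive relation $Neq$ on $Dom$.*

- *If $\Pi$ derives $Goal$, then $Q^*\in\mathcal P$.*
- *If $Q^*\in\mathcal P$ and $Neq$ relates any two distinct data URIs of $Q^*$, then $\Pi$ derives $Goal$.*

*Proof.* **Lists.** Take the rules

$$
\begin{aligned}
Dom(a)&\to New(0,a)\\
New(p,a),P(p,p,p'),T_1(p',a,\dots,a)&\to Cons(p,a,p')\\
Cons(p,a,p'),New(p,b),Neq(a,b)&\to New(p',b).
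\end{aligned}
$$

By induction and Lemma 3(2), the nodes reached by $Cons$ correspond bijectively to the nonempty sequences $a_0,\dots,a_{k-1}$ with $Neq(a_i,a_j)$ for $i<j$. The $a_i$ are distinct because $Neq$ is irreflexive. Following $Cons$ backwards from a node $p$ recovers its sequence. All further predicates carry $p$ as a parameter, which we suppress.

**A long order, flat case.** Enumerate the $Kk^d$ labels over the $a_i$ lexicographically as $\lambda_1,\lambda_2,\dots$. Put

$$X_0=\{0,1\},\qquad X_j=\{\langle x,y\rangle_{\lambda_j}\mid x,y\in X_{j-1}\}.$$

Lemma 3(2) applies, because only $\lambda_1,\dots,\lambda_{j-1}$ occur in the nodes of $X_{j-1}$. The rules (O), indexed by the label and restricted to these sets, order each $X_j$. The last set has $2^{2^{Kk^d}}$ elements.

**A long order, ranked case.** The *spine* of a proper node $x$ is the path from $x$ to a leaf through first components of origin vectors. Let $|x|$ be its number of nodes. Call $(x,u)$ *$\kappa$-admissible* if $x$ and $u$ are proper, $Dom_\kappa(u)$ holds, and $(\kappa,u)$ does not occur in $x$. On such pairs define $f_\kappa$ as follows.

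- $f_K(x,u)=\langle x,x\rangle_{K,u}$.
- For $\kappa<K$, let $y_1,\dots,y_s$ be the spine of $x$, and let $v_j=\langle y_j,y_j\rangle_{\kappa,u}$. Put $x_0=x$ and $x_j=f_{\kappa+1}(x_{j-1},v_j)$. Then $f_\kappa(x,u)=x_s$.

*Claim.* All recursive calls are admissible, and $f_\kappa(x,u)$ is proper. Every label of index at most $\kappa$ that occurs in it is $(\kappa,u)$ or occurs in $x$ or $u$.

This is clear for $\kappa=K$. For $\kappa<K$, use downward induction on $\kappa$ and induction on $j$. The $v_j$ are distinct proper members of $Dom_{\kappa+1}$. A label of index at most $\kappa+1$ in $x_{j-1}$ is $(\kappa,u)$, or is $(\kappa+1,v_i)$ with $i<j$, or occurs in $x$ or $u$.

The label $(\kappa+1,v_j)$ does not occur in $x$, since otherwise $v_j$ would be a descendant of $x$ and $(\kappa,u)$ would occur in $x$. It does not occur in $u$, since $u$ is a child of $v_j$. So the $j$-th call is admissible, and the claim follows.

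Let $F_0(s)=s+1$ and $F_{i+1}(s)=F_i^{(s)}(s)$ be the fast-growing functions. Then $|f_\kappa(x,u)|=F_{K-\kappa}(|x|)$. Starting from the leaf $0$, apply $f_1(\cdot,a_0),\dots,f_1(\cdot,a_{k-1})$ in turn. These calls are admissible by the claim. The spine of the result is an ordered set of size $F_{K-1}^{(k)}(1)\ge F_{K-1}(k)\ge2$.

The recursion is a Datalog program. For each $\kappa$ it has one predicate for the graph of $f_\kappa$, and one for the loop state $(x,u,y_j,x_{j-1})$. From admissible arguments it looks up only the pair nodes covered by Lemma 3(2) and the spines of proper nodes. On such arguments it therefore derives exactly the values above.

**Choice of $K$.** Let $M$ decide $\mathcal P$, in time $\tau(k)$ on inputs over $0,\dots,k-1$. We need an order of size

$$N\ge\max(\tau(k),2^{|\sigma|k^3})\quad\text{for all }k\ge1.$$

In the flat case a large $K$ suffices. In the ranked case $\tau$ can be taken primitive recursive, and every primitive recursive function is eventually dominated by some $F_i$. A large $K$ then suffices for all but finitely many $k$. Passing to a fixed lexicographic power of the order covers the remaining $k$.

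**Evaluation.** Identify the order with $0,\dots,N-1$, and define $At(i,a_i)$ by walking along the order and the list together. Enumerate the $\sigma$-quads over $\mathbb N$ by increasing largest entry. Let $B_e$ be the set of quads at the 1-bits of $e$. On $\{0,\dots,N-1\}$ consider the relations

- $Good(e)$: the machine $M$ accepts $B_e$ within $N$ steps;
- $Add_c(e,i,j,l,e')$: $B_{e'}=B_e\cup\{c(i,j,l)\}$.

They are computable in time polynomial in $N$. Datalog with negated input relations defines every polynomial-time query on structures with minimum, successor and maximum [10]. On a pure order the negated relations are themselves Datalog-definable. So $Good$ and $Add_c$ are definable in Datalog.

Write $c^*$ for the contexts of $Q^*$, and let $Min$ refer to the order just constructed. Add

$$
\begin{aligned}
Min(e)&\to Emb(e)\\
Emb(e),Add_c(e,i,j,l,e'),At(i,x),At(j,y),At(l,z),c^*(x,y,z)&\to Emb(e')\\
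Emb(e),Good(e)&\to Goal.
\end{aligned}
$$

Then $Emb(e)$ holds iff $i\mapsto a_i$ maps $B_e$ into $Q^*$. If $Goal$ is derived, homomorphism closure gives $Q^*\in\mathcal P$. Conversely, under the second hypothesis some list enumerates the data URIs of $Q^*$. Then $Q^*$ is a copy of some $B_e$ with $e<N$, and both $Emb(e)$ and $Good(e)$ hold. ∎

### 5.3 Eliminating Inequality

BRs cannot test whether two URIs differ. Following [5, 17], we reason by cases over all assumptions about equality. The cases have to be generated safely and within width 3.

For $\epsilon\in\{=,\neq\}$, let $Ext_\epsilon(t,a,b,t')$ abbreviate

$$E^1_\epsilon(t,a,t'),\ E^2_\epsilon(t,b,t'),\ A_\epsilon(t',a,b).$$

With a new URI $t_0$ and $\epsilon,\delta\in\{=,\neq\}$, take

$$
\begin{aligned}
&(W1)&&Ready(t,t),Dom(a),Dom(b)\to\exists t'\ Ext_\epsilon(t,a,b,t')\\
&(W2)&&E^1_\epsilon(t,a,t'),A_\delta(t,b,b')\to A_\delta(t',b,b')\\
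&(W3)&&A_\epsilon(t,a,b)\to E^1_\epsilon(t,a,t),E^2_\epsilon(t,b,t)\\
&(W4)&&\to Ready(t_0,t_0)\qquad\text{and}\qquad E^1_\epsilon(t,a,t')\to Ready(t',t_0)\\
&(W5)&&Ready(t,v),Ext_\epsilon(v,a,b,v'),Ext_\epsilon(t,a,b,t)\to Ready(t,v').
\end{aligned}
$$

A *world* is $t_0$ or a node created by (W1). Its set of *assumptions* is given by $\alpha(t_0)=\emptyset$, and by $\alpha(t')=\alpha(t)\cup\{(\epsilon,a,b)\}$ when (W1) creates $t'$.

**Lemma 5.** *In every run on an input, no chain contains two worlds created for the same $(\epsilon,a,b)$. In the result of a fair run:*

- *$A_\epsilon(t,a,b)$ holds iff $(\epsilon,a,b)\in\alpha(t)$;*
- *for every world $t$, every $\epsilon$ and all $a,b\in Dom$, some $t'$ satisfies $Ext_\epsilon(t,a,b,t')$, and every such $t'$ has $\alpha(t')=\alpha(t)\cup\{(\epsilon,a,b)\}$.*

*Proof.* The following statements hold by induction along a run.

1. $E^1_\epsilon(t,a,t')$ implies that $t'=t$, or that $t'$ was created from $t$ for some $(\epsilon,a,\cdot)$. The same holds for $E^2_\epsilon(t,b,t')$ and $(\epsilon,\cdot,b)$.
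2. $A_\epsilon(t,a,b)$ implies $(\epsilon,a,b)\in\alpha(t)$. For (W2) this uses statement 1.
3. $Ext_\epsilon(t,a,b,t')$ implies $\alpha(t')=\alpha(t)\cup\{(\epsilon,a,b)\}$. This follows from statement 2 if $t'=t$, and from statement 1 otherwise.
4. $Ready(t,v)$ implies that $Ext_\epsilon(t,a,b,t)$ is present for all $(\epsilon,a,b)\in\alpha(v)$. For (W5) this uses statement 3.

By statement 4, (W1) is applied only for assumptions outside $\alpha(t)$. This proves the assertion on chains.

In a fair run, (W2) copies all assumptions, and (W3) gives $Ext_\epsilon(t,a,b,t)$ for each of them. Then (W4) and (W5), applied along the path from $t_0$ to $t$, give $Ready(t,t)$. So (W1) is satisfied at every world. ∎

*Proof of Theorem 3, "if" directions.* Take the supply and (W1)–(W5). Add a copy of $\Pi$ in fresh predicates, each with a world $t$ as an extra argument, and guard each of its rules by $Ready(t,t)$. In this copy:

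- $Neq(a,b)$ is replaced by $A_{\neq}(t,a,b)$;
- $c^*(a_1,a_2,a_3)$ is replaced by $c(b_1,b_2,b_3)$ together with $A_=(t,a_i,b_i)$ for $i=1,2,3$;
- $Goal$ is replaced by $Win(t)$.

The CCQ is $Win(t_0)$. Finally, add

$$
\begin{aligned}
&(C1)&&A_{\neq}(t,a,a)\to Win(t)\\
&(C2)&&A_=(t,a,b),A_=(t,a',b),A_{\neq}(t,a,a')\to Win(t)\\
&(C3)&&Ext_=(t,a,b,t'),Ext_{\neq}(t,a,b,t''),Win(t'),Win(t'')\to Win(t).
\end{aligned}
$$

*Arity.* Let $U_1$ hold for all members of $Node$ and all worlds. For each $j\ge1$ below the largest arity used, add

$$U_j(x),U_1(y)\to\exists z\ C_{j+1}(x,y,z),U_{j+1}(z).$$

Every tuple receives exactly one code. A predicate of arity above three is replaced by a unary predicate on codes, which are looked up by $C$-atoms in rule bodies.

*Safety.* In the flat case the width is $\max(d+2,3)=w$. Labels and assumptions consist of URIs in the origin vector, so Lemmas 3(1) and 5 exclude violations by (S1), (S2) and (W1). A code is a child only of codes of longer tuples, so no coding BR recurs on a chain.

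In the ranked case, give rank $\kappa$ to the instances of (S1) and (S2) with index $\kappa$, and rank 1 to the other generating BRs. Members of $Dom_\kappa$ have rank $\kappa-1$, so $\cong_\kappa$ does not rename them. The same lemmas then give $\rho$-safety. Both arguments cover every run.

*Soundness.* Call a world *truthful* if its assumptions are true of the actual URIs. The world $t_0$ is truthful. Suppose $Win(t_0)$ is derived, and consider the first truthful $t$ for which $Win(t)$ is derived.

This step is neither (C1) nor (C2). It is not (C3), since one of $t',t''$ would be truthful. So $\Pi$ derives $Goal$ at $t$. There $Neq$ is irreflexive and $Q^*\subseteq Q$. By Lemma 4, $Q^*\in\mathcal P$, and hence $Q\in\mathcal P$.

*Completeness.* Let $Q\in\mathcal P$. We show $Win(t)$ for every world, by downward induction on $|\alpha(t)|$. If $t$ has no assumption about some pair $(a,b)$, apply (C3).

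Otherwise, suppose that neither (C1) nor (C2) applies. Then the relation $a\sim b$ given by $A_=(t,a,b)$ is reflexive. Moreover, $a\sim b$ and $a'\sim b$ imply $a\sim a'$. So $\sim$ is an equivalence relation.

Choose representatives of its classes. Distinct representatives are related by $A_{\neq}(t,\cdot,\cdot)$. The image of $Q$ on the representatives belongs to $\mathcal P$, and all its quads are available to $\Pi$ at $t$. By Lemma 4 and the monotonicity of Datalog, $Win(t)$ is derived. ∎

## 6 Quad-Systems and Other Terminating Classes: A Formal Comparison

In this section, unary and binary input relations are stored as quads by repeating their last argument.

### 6.1 Saturating Rule Sets

The data complexity of a saturating rule set lies in $k$-EXPTIME, for a $k$ that depends on the set [14, Theorem 25].

**Corollary 1.** *In the setting of Theorem 3, sets of BRs that are rsafe on every input express strictly more properties than saturating rule sets. Moreover, SAFE is a proper subclass of RSAFE.*

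*Proof.* A property expressed by a saturating set is elementary and homomorphism-closed, so Theorem 3(2) applies to it.

For strictness we use a property in the style of [11]. Let $A\subseteq\mathbb N$ be primitive recursive but not elementary. Let $\mathcal P_A$ say that a directed graph has a cycle, or has a walk from a marked source to a marked target whose length lies in $A$.

This property is homomorphism-closed. It is primitive recursive, because walks in an acyclic graph have length below $n$. It is not elementary, because on paths it decides $A$. So it is expressed by rsafe BRs, but by no saturating set. By Theorem 3(1), those BRs fail to be safe on some input. ∎

### 6.2 Classes with a Polynomial dChase

One might hope to recover the polynomial bound of [1] by rewriting safe BRs, at least on inputs where query answering is easy. This is impossible in general. Let $Cl_n$ be the clique with quads $D(v_i,v_j)$ for distinct $i,j\le n$. It can be read as a list of $n$ resources that are declared pairwise different.

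**Theorem 4.** *For every set $R$ of BRs and every CCQ $q$ there is an $\varepsilon>0$ such that the following holds for all sufficiently large $n$ and every input $Q$ that mentions no $v_i$. Suppose that $\langle Q\cup Cl_n,R\rangle$ does not entail $q$, and that its dChase has at most $2^{\varepsilon\sqrt n}$ constants. Then $\langle Q\cup Cl_N,R\rangle$ does not entail $q$, for any $N$.*

The proof, given in the Appendix, stretches a small universal model to a larger clique.

**Corollary 2.** *Let $Path_\ell$ be a path of length $\ell$ with marked endpoints, disjoint from the $v_i$. Under the simple local semantics, there are a CCQ and a set of BRs of width at most 3, safe on every input, such that the CCQ is entailed on $Path_\ell\cup Cl_N$ exactly when $N>\ell$. Every set of BRs that gives these answers has a dChase of size $2^{\Omega(\sqrt n)}$ on $Path_n\cup Cl_n$.*

*Proof.* Consider the following property: for some $\ell$, there are a source-to-target walk of length $\ell$ and URIs $u_0,\dots,u_\ell$ with $D(u_i,u_j)$ for all $i\ne j$. It is homomorphism-closed. It is decidable in exponential time, since only a shortest walk matters. So Theorem 3(1) applies.

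For the lower bound, apply Theorem 4 with $Q=Path_n$ and $N=n+1$. ∎

## 7 Related Work

**Acyclicity conditions.** MFA [9], its restricted-chase variant [7], and the bounded-depth hierarchies [15, 18] all have PTIME data complexity. Rule sets whose Skolem chase always terminates express only Datalog queries [16, 18]. Theorems 1 and 3 show that safety does not belong with these conditions, although it was proposed as a variant of MFA.

**Termination beyond polynomial time.** Krötzsch, Marx and Rudolph [16] exhibited terminating rule sets of non-elementary data complexity. Hanisch and Krötzsch [14] gave the decidable saturating criterion and its complexity. Their criterion inspects only the rules, and guarantees termination on all databases when Datalog rules are applied first. Safety and rsafety also inspect the data. Corollary 1 therefore compares expressive power, and does not claim a syntactic inclusion. The BRs constructed in Theorem 3 need no test on the data, since they terminate on every input under every order of application.

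**Capturing results.** Arbitrary existential rules capture the recursively enumerable homomorphism-closed queries [17]. Terminating ones capture the decidable homomorphism-closed queries [5], and this is the result closest to Theorem 3. Case analysis over equality assumptions comes from these papers, and its simulation by sets comes from [5]. Theorem 3 obtains such characterizations for decidable classes, with a time bound that is exact for each width $w\geq3$.

**Techniques.** Generating an order by repeated squaring is due to Calì, Gottlob and Pieris [6]. Versions driven by a given order of levels appear in [14, 16, 18]. Blocking a rule by deriving its head in advance is used in [5, 8, 14, 16], and our stop nodes and worlds are variants of that idea. The supports used for Theorem 4 are familiar from choiceless computation and symmetric circuits [2, 4]. The extra difficulty here is that a symmetry of the input can extend to a universal model in many ways, and the extensions must be chosen coherently.

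## 8 Summary and Conclusion

Table 1 collects the results. A complexity class in the second or third column denotes completeness.

| Class | Data complexity | Combined complexity and recognition | Homomorphism-closed properties captured |
|---|---|---|---|
| Safe, width ≤ 1 | PTIME | EXPTIME | – |
| Safe, width ≤ 2 | EXPTIME | 2EXPTIME | – |
| Safe, width ≤ $w$, fixed $w\ge3$ | 2EXPTIME | 2EXPTIME | time $2^{2^{O(n^{w-2})}}$ |
| Safe | 2EXPTIME | 3EXPTIME | 2EXPTIME |
| Rsafe | primitive recursive for each rule set | decidable | primitive recursive |

*Table 1. Results under the simple local semantics. The last column refers to the setting of Theorem 3.*

Safety is more costly than was stated in [1], and from width 3 on it expresses every homomorphism-closed property that its cost allows. Ranking the BRs keeps the chase finite and the class decidable, and extends the expressive power to primitive recursion.

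We leave open the exact expressive power at widths 1 and 2. We also leave open whether every homomorphism-closed PTIME property can be expressed with a polynomial dChase. Corollary 2 does not settle this, because the property used there is NP-hard on general inputs.

## Appendix: Proofs for Section 6

We use two results on permutation groups. Write $[n]=\{1,\dots,n\}$, and $H_u$ for the stabilizer of $u$ in $H$.

**Fact A** ([12, Theorem 5.2A]). *Let $n$ be sufficiently large and $s\le n/4$. A subgroup of $Alt([n])$ of index less than $\binom ns$ lies between the pointwise and the setwise stabilizer of a set of fewer than $s$ points.*

This set is unique, since its complement is the only orbit with more than $n/2$ points.

**Fact B** (Babai's Unaffected Stabilizer Theorem [3, Theorem 1.3.1(a)]). *Let $H\le Sym(\Omega)$, and let $\psi\colon H\to Alt(T)$ be a surjective homomorphism, where $|T|>\max(8,2+\log_2|\Omega|)$. Then $\psi$ maps the pointwise stabilizer of $\{u\in\Omega\mid\psi(H_u)=Alt(T)\}$ onto $Alt(T)$.*

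*Proof of Theorem 4.* Let $r\ge3$ bound the number of variables in $q$ and in each BR. Put

$$\varepsilon=\frac1{2\sqrt r},\qquad s=\lceil\varepsilon\sqrt n\rceil+9,\qquad k=2rs.$$

For large $n$ we can partition $[n]$ into sets $C_1,\dots,C_s$ of size $k$ and a set $I$ of size at least $2k$. By monotonicity it suffices to consider $N\ge n$.

**Supports.** Let $U$ be a smallest retract of the dChase. It is a universal model, it has no match of $q$, and all its URI-fixing endomorphisms are automorphisms. Let $G$ be the group of automorphisms of $U$ that permute $v_1,\dots,v_n$ evenly and fix the other URIs. Let $\varphi\colon G\to Alt([n])$ be the induced map. We let $G$ act on $[n]$ through $\varphi$.

Permuting the $v_i$ in $U$ yields another universal model of the same quad-system. It is homomorphically equivalent to $U$, and hence isomorphic to $U$ over the URIs. So $\varphi$ is surjective.

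For a constant $u$ of $U$, the index of $\varphi(G_u)$ is at most the size of the orbit of $u$, which is less than $2^s\le\binom ns$. Let $supp(u)$ be the set given by Fact A. Then $supp(gu)=g\,supp(u)$ and $supp(v_i)=\{i\}$. Other URIs have empty support.

Write $U[X]$ for the set of constants with support contained in $X$, and also for the quad-graph induced on them. Apply Fact B to $T=[n]\setminus X$ and $H=\varphi^{-1}(Alt(T))$. Every $u\in U[X]$ has $\varphi(H_u)=Alt(T)$, so we obtain:

> (†) If $|[n]\setminus X|\ge s$, then every even permutation that fixes $X$ pointwise is induced by an element of $G$ that fixes $U[X]$ pointwise.

**Coherent orders.** For $0\le i\le s$ and $S\subseteq I$, put

$$B_i=C_{i+1}\cup\dots\cup C_s,\qquad U_i(S)=\{u\mid supp(u)\setminus B_i=S\}.$$

Suppose the sets $U_i(S)$ with $|S|\le i$ are linearly ordered. For $W,W'\subseteq I$, an *$i$-shift* from $W$ to $W'$ is a $g\in G$ that

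- fixes $B_i$ pointwise,
- maps $W$ increasingly onto $W'$, and
- maps $U_i(S)$ increasingly onto $U_i(gS)$, for all $S\subseteq W$ with $|S|\le i$.

Shifts are closed under composition, inverses, and restriction to subsets of $W$.

*Claim.* For each $i\le s$, the orders can be chosen so that an $i$-shift exists between any two subsets of $I$ of the same size at most $k$.

For $i=0$, order $U_0(\emptyset)=U[B_0]$ arbitrarily and apply (†).

Now let $i\ge1$, and assume the claim for $i-1$. For $|S|<i$, give $U_i(S)\subseteq U_{i-1}(S)$ the induced order. Fix one set $S_0\subseteq I$ of size $i$, and order $U_i(S_0)$ arbitrarily. For each $S$ of size $i$, choose an $(i-1)$-shift $g_S$ from $S_0$ to $S$, with $g_{S_0}$ the identity. Use $g_S$ to transport the order to $U_i(S)$.

Given $W$ and $W'$, take an $(i-1)$-shift $g$ between them. It is already increasing on $U_i(S)$ for $S\subseteq W$ with $|S|<i$. We correct it separately for each $S\subseteq W$ of size $i$. Put

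$$h=g^{-1}g_{gS}\,g_S^{-1}.$$

Then $gh$ is increasing on $U_i(S)$. Also, $h$ is an $(i-1)$-shift from $S$ to itself. It therefore fixes $B_{i-1}\cup S$ pointwise, and it fixes $U[B_{i-1}\cup S']$ pointwise for every proper subset $S'$ of $S$.

By (†), some $c\in G$ fixes $U[B_i\cup S]$ pointwise and moves $W\setminus S$ into $C_i$. The element $h_S=c^{-1}hc$ has three properties.

- It fixes $B_i\cup W$ pointwise, because $c$ maps this set into $B_{i-1}\cup S$.
- It agrees with $h$ on $U_i(S)$, because $h$ preserves this set and $c$ fixes it pointwise.
- It fixes $U_i(S'')$ pointwise for every $S''\subseteq W$ with $|S''|\le i$ and $S''\neq S$. Indeed, $c$ maps this set into $U[B_{i-1}\cup(S''\cap S)]$, and $S''\cap S$ is a proper subset of $S$.

Hence $g\prod_Sh_S$ is an $i$-shift from $W$ to $W'$. This proves the claim.

**Stretching.** Use the claim for $i=s$, where $B_s=\emptyset$. We define a quad-graph $V$. Its constants are the pairs $(S,j)$, where $S\subseteq[N]$ has fewer than $s$ points and $j$ is a position in $U_s(S')$, for any $S'\subseteq I$ with $|S'|=|S|$. Let $V[W]$ consist of the pairs with $S\subseteq W$.

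For $|W|\le k$, an increasing injection $\iota\colon W\to I$ induces a bijection from $V[W]$ to $U[\iota W]$. It sends $(S,j)$ to the $j$-th element of $U_s(\iota S)$.

Put a quad into $V$ if its image belongs to $U$, taking for $W$ the union of the sets in its three arguments. Any two choices of $\iota$ differ by an $s$-shift, which is an automorphism of $U$. So the definition does not depend on $\iota$, and each of the bijections above is an isomorphism.

Identify $V[\emptyset]$ with $U[\emptyset]$. Shifts send URIs $v_i$ to URIs $v_{i'}$, so the position $j$ of $v_i$ in $U_s(\{i\})$ is the same for all $i\in I$. Identify $(\{i\},j)$ with $v_i$, for all $i\le N$. Then $V$ contains $Q\cup Cl_N$.

A match of $q$ in $V$ would lie in some $V[W]$ with $|W|\le rs$, and would give a match in $U$. So there is none.

Finally, consider a match in $V$ of the body of a BR. It lies in some $V[W_0]$ with $|W_0|\le rs$. Extend $W_0$ to a set $W\subseteq[N]$ of size $k$, and transfer the match to $U$ by an increasing $\iota\colon W\to I$.

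In $U$ the head has witnesses. Their supports contain at most $rs\le|W\setminus W_0|$ points outside $\iota W_0$. By (†), some automorphism fixes $U[\iota W_0]$ pointwise and moves these points into $\iota(W\setminus W_0)$. The images of the witnesses are again witnesses. They lie in $U[\iota W]$, and so transfer back to $V$.

Thus $V$ is a model of $\langle Q\cup Cl_N,R\rangle$ in which $q$ fails. ∎
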